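# Invariance of learning minimal programs for functions and languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a minimal program means finding, from examples, the least index of the target in a given programming system. All Kolmogorov numberings agree on the length of this index up to an additive constant. We determine whether they also agree on what can be learned, up to finite teams, for each type of minimal learning studied by Jain, Kinber, Lange, Wiehagen and Zeugmann. For *functions*, exactly three types are invariant: finite learning, learning by erasing all hypotheses but one, and learning in the limit. They are characterized without reference to a numbering. For the other types a single Kolmogorov numbering is the hardest one. For *languages*, learning in the limit loses its invariance, because a finite set can have arbitrarily many shortest grammars. This follows from a superlinear lower bound for the cats versus ants game. We also determine which separations of the types can be witnessed by one class in all Kolmogorov numberings, answering a question of the authors named above.

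## 1. Introduction

A learner of minimal programs follows Occam's razor literally: it has to arrive at the least hypothesis that explains the target. It may do so by proposing hypotheses or by erasing them. In either case its task is defined by a programming system, and it is not clear that success says anything about the targets themselves.

For arbitrary Gödel numberings it says little, since in some of them only finite classes are learnable [4]. Freivalds therefore turned to Kolmogorov numberings, into which every numbering can be translated with linear overhead. He proved that each of them admits an infinite learnable class [5]. Jain found one infinite class that serves for all of them [8]. Separations valid in every Kolmogorov numbering were obtained by Freivalds and Jain [7] and, for several kinds of erasing, by Jain, Kinber, Lange, Wiehagen and Zeugmann [9]. Most witnesses in [9] are tailored to the numbering, and the authors ask whether this can be avoided.

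These results construct special classes. They leave aside the question that justifies the use of Kolmogorov numberings in the first place: *if a given class is learnable in one of them, is it learnable in the others?* For program length, the corresponding statement is Kolmogorov's invariance theorem, which holds up to a constant number of bits. We allow a learner the same tolerance, namely a constant number of advice bits. Equivalently, we allow a finite team of which one member has to succeed [13]. Some tolerance is necessary (Proposition 1). Fig. 1 gives the complete answer.

| Type | The learner | Functions | Languages |
|---|---|---|---|
| $MinFin$ | guesses once | invariant | invariant |
| $MinAll$ | erases all programs but one | invariant | invariant |
| $MinSuper$ | erases all incorrect programs | not invariant | not invariant |
| $MinSub=MinInc$ | erases only incorrect programs | not invariant | not invariant |
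| $MinDec$ | guesses in decreasing order | not invariant | not invariant |
| $MinEx$ | converges | **invariant** | **not invariant** |

*Fig. 1. Invariance under a change of the Kolmogorov numbering.*

Three further groups of results accompany this classification.

*Characterizations.* A team can learn the minimal programs of a class of functions in the limit iff a team can learn their *lengths* up to an additive constant. Finite learning and erasing all programs but one have similar descriptions. For the remaining types we construct a hardest Kolmogorov numbering and characterize the classes of functions that teams can learn in it. These are exactly the classes that teams can learn in every Kolmogorov numbering.

*Absolute learning.* Every separation proved in [9] for all Kolmogorov numberings has a witness that is independent of the numbering. For $MinAll$ versus $MinSuper$, no such witness exists.

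*Shortest grammars.* A string has only a bounded number of shortest descriptions [1], and the same holds for recursive functions. We show that a finite set can have $\Omega(\log n)$ shortest grammars of length $n$. The proof uses the cats versus ants game, which arose from Solovay's work on enumerating sets [14]. Shekhovtsov, Vereshchagin and Zakharov [12] report that only the trivial bound $\Omega(1/\varepsilon)$ is known for the number of cats needed. We obtain $\Omega(\varepsilon^{-1}\log\log\varepsilon^{-1})$.

The closest precursor of our positive results is a device of Freivalds [5], also used in [9]. It finds a bounded list of candidates for *many* members of a specially built class. We need such lists for *all* members of an arbitrary learnable class, and obtain them by adapting Chaitin's counting argument [1]. Learning nearly minimal programs from a given size bound was studied in [6]. Lists that are computed from an arbitrary program by a total algorithm cannot be short [15].

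Section 2 fixes notation. Section 3 contains the definitions and the results common to functions and languages. Sections 4 and 5 treat functions and languages, respectively, and Section 6 discusses the outcome.

## 2. Notations

$\mathcal R$ is the set of total recursive functions on $\mathbb N$, and $\langle\cdot,\cdot\rangle$ is Cantor's pairing function. We write $f[m]$ for $(f(0),\dots,f(m-1))$, $\diamond$ for concatenation, and $\bar y$ for the constant function with value $y$. A partial function *extends* a finite sequence $\sigma$ iff it takes the value $\sigma(x)$ at every $x<|\sigma|$.

A *numbering* is a partial recursive function $\psi$ of two arguments, and $\psi_p=\lambda x.\psi(p,x)$. It is a *Kolmogorov numbering* iff for every numbering $\tau$ there are a recursive $h$ and a constant $c$ such that $\tau_i=\psi_{h(i)}$ and $h(i)\le\max\{ci,c\}$ for all $i$. We fix a Kolmogorov numbering $\varphi$. In our constructions, programs that are not mentioned compute the empty function.

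The *length* of $p$ is $\ell(p)=\lfloor\log_2(p+1)\rfloor$. The programs of length $n$ form an interval $B_n$ of size $2^n$. Fewer than $2^{n+1}$ programs have length at most $n$.

We consider two settings.

- In the function setting, an *object* is a function $f\in\mathcal R$. Its only *presentation* is $f(0),f(1),\dots$, and its $\psi$-*programs* are the $p$ with $\psi_p=f$.
- In the language setting, an object is a non-empty r.e. set $L$. Its presentations are its *texts*, i.e., the infinite sequences with range $L$. Its $\psi$-programs, or *grammars*, are the $p$ with $\mathrm{dom}\,\psi_p=L$.

In both settings a presentation can be generated effectively from a program. The least $\psi$-program of an object $X$ is $\min_\psi(X)$, and $C(X)=\ell(\min_\varphi(X))$. For every numbering $\tau$ and all $X$ having a $\tau$-program,

$$C(X)\le \ell(\min\nolimits_\tau(X))+O(1).$$

If $\tau$ is a Kolmogorov numbering, the two sides differ by $O(1)$.

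A *machine* is a recursive map from finite sequences to $\mathbb N\cup\{?\}$. By the usual delaying of outputs, there is a uniformly recursive list $M_0,M_1,\dots$ of machines that suffices for all learning types below (cf. [9, Section 4.1]).

## 3. Learning minimal programs by teams

Unless stated otherwise, this section applies to both settings.

### 3.1. Definitions

**Definition 1.** Let a machine $M$ be run on the initial segments of a presentation, and let $p\in\mathbb N$. Then $M$

(A) *$Ex$-finds* $p$ iff its outputs converge to $p$;

(B) *$Fin$-finds* $p$ iff it outputs $p$ and no other number;

(C) *$Inc$-finds* (*$Dec$-finds*) $p$ iff it $Ex$-finds $p$ and, after an initial run of ?'s, its outputs form a non-decreasing (non-increasing) sequence of numbers;

(D) *$All$-finds* $p$ iff the set of numbers it outputs is $\mathbb N\setminus\{p\}$.

In (D), and for the type $Super$ below, a number that is output is said to be *erased*.

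**Definition 2** (cf. [9]). For $Lt$ as in Definition 1, $M$ *$MinLt_\psi$-learns* $X$ iff it $Lt$-finds $\min_\psi(X)$ on every presentation of $X$. It *$MinSuper_\psi$-learns* $X$ iff, on every presentation of $X$, it erases all numbers that are not $\psi$-programs of $X$ and does not erase $\min_\psi(X)$. For each of these six types, $MinLt_\psi$ is the collection of classes whose members are all learned by one machine.

The type $MinSub$ of [9] requires erasing all programs below $\min_\psi(X)$ and no correct one. It equals $MinInc$: guess the least program not yet erased, or erase everything below the current guess. As in [9, Proposition 10],

$$
\begin{gathered}
MinFin_\psi\subseteq MinAll_\psi\subseteq MinSuper_\psi\subseteq MinInc_\psi\subseteq MinEx_\psi,\\
MinFin_\psi\subseteq MinDec_\psi\subseteq MinEx_\psi .
\end{gathered}\tag{1}
$$

**Definition 3.** $TMinLt_\psi$ is the collection of finite unions of classes from $MinLt_\psi$. The type $MinLt$ is *invariant* iff $TMinLt_\psi$ is the same for all Kolmogorov numberings $\psi$.

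Our main result is the following.

**Theorem 1.**

(1) *For functions, $MinFin$, $MinAll$ and $MinEx$ are invariant, while $MinSuper$, $MinInc$ and $MinDec$ are not.*

(2) *For languages, $MinFin$ and $MinAll$ are invariant, while the other four types are not.*

The proof is assembled at the end of Section 5. We first record a way of producing Kolmogorov numberings, by the interleaving used in [9, Theorems 35 and 39]. Call a numbering $\tau$ *economical* on a class $\mathcal C$ iff there is a $d$ such that every $X\in\mathcal C$ has a $\tau$-program of length at most $C(X)+d$.

**Lemma 1.** *If $\tau$ is economical on $\mathcal C$, then there is a Kolmogorov numbering $\tau^+$ such that $\tau^+_{2p+1}=\tau_p$ for all $p$, and $\min_{\tau^+}(X)=2\min_\tau(X)+1$ for all $X\in\mathcal C$. For each of the six types, a subclass of $\mathcal C$ is in $MinLt_\tau$ iff it is in $MinLt_{\tau^+}$.*

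**Proof.** Put $\tau^+_{2p+1}=\tau_p$ and $\tau^+_{2^{d+2}(i+1)}=\varphi_i$. This is a Kolmogorov numbering. For $X\in\mathcal C$, let $p=\min_\tau(X)$ and $i=\min_\varphi(X)$. Then $p+1<2^{d+1}(i+1)$, so $2p+1$ precedes all even programs of $X$.

Guesses are converted by the monotone maps $p\mapsto 2p+1$ and $q\mapsto\lfloor q/2\rfloor$. An erasing machine in addition erases all even programs in the first direction, and ignores them in the second. ∎

The next proposition shows that Definition 3 cannot be tightened to single machines, or to teams of a fixed size.

**Proposition 1.** *There are a class $\mathcal K\subseteq\mathcal R$ and a Kolmogorov numbering $\psi$ with $\mathcal K\in MinFin_\psi$ such that, for every $k$, there is a Kolmogorov numbering $\eta$ for which $\mathcal K$ is not a union of $k$ classes from $MinEx_\eta$.*

**Proof.** Let $\mathcal K=\{\bar y\mid C(\bar y)\ge\ell(y)\}$. By counting, every $B_n$ contains a $y$ with $\bar y\in\mathcal K$. The numbering $\tau_y=\bar y$ is economical on $\mathcal K$, and $\mathcal K\in MinFin_\tau$. Take $\psi=\tau^+$.

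Given $k$, list the $k$-tuples of machines. For $p=(k+1)y+i$ with $i\le k$, let $\tau'_p(x)=y$ if, for some $m>x$, no member of the $\ell(y)$-th tuple outputs $p$ on $\bar y[m]$. Otherwise $\tau'_p(x)$ is undefined.

For each $m$ the tuple misses one of these $k+1$ programs. Hence one of them computes $\bar y$, and $\tau'$ is economical on $\mathcal K$. If a member of the tuple converges on $\bar y$ to one of these programs, that program is not total. So no member learns $\bar y$. Take $\eta=(\tau')^+$. ∎

### 3.2. Characterizations

The following notions do not depend on the choice of $\varphi$.

**Definition 4.** A *size function* for $\mathcal C$ is a map $s:\mathcal C\to\mathbb N$ such that $|s(X)-C(X)|$ is bounded.

(A) $s$ is *$Lt$-computable* iff some machine $Lt$-finds $s(X)$ on every presentation of every $X\in\mathcal C$.

(B) $s$ is *revealing* iff there is a machine $H$ with an additional numerical input such that every $X\in\mathcal C$ has a $\varphi$-program $e(X)$ which $H$, given $s(X)$, $Fin$-finds on every presentation of $X$.

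We may assume that $H$ never outputs a second number.

**Lemma 2.** *Let $\chi^{n,j}_r$, for $2\le 2j\le n$ and $r<2^{n-2j}$, be uniformly partial recursive functions. There is a constant $c$ such that each $\chi^{n,j}_r$ has a $\varphi$-program of length at most $n-j+c$.*

**Proof.** Each $B_m$ contains disjoint blocks of sizes $2^{m-j}$ for $j=1,\dots,m$. Define a numbering by assigning the $j$-th block of $B_{n-j}$ to the functions $\chi^{n,j}_r$, and translate it into $\varphi$. ∎

**Theorem 2.** *Let $Lt\in\{Fin,All,Inc,Dec\}$. If $\mathcal C$ has a revealing $Lt$-computable size function, then $\mathcal C\in TMinLt_\psi$ for every Kolmogorov numbering $\psi$.*

**Proof.** Let $s$, $H$ and $e(X)$ be as in Definition 4, and let $d$ bound $|\ell(\min_\psi(X))-s(X)|$ on $\mathcal C$. Let $F(q,n)$ be the output, if any, of $H$ when given $n$ and the data generated from $\psi_q$. The sets

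$$Q(n,e)=\{q\mid \ell(q)\le n+d,\ F(q,n)=e\}$$

are uniformly r.e., and $\min_\psi(X)\in Q(s(X),e(X))$ for $X\in\mathcal C$.

*Claim. $|Q(s(X),e(X))|$ is bounded on $\mathcal C$.*

For fixed $n$, the sets $Q(n,e)$ are disjoint and have fewer than $2^{n+d+1}$ elements altogether. So for $j\ge1$, fewer than $2^{n-2j}$ numbers $e$ satisfy $|Q(n,e)|\ge2^{d+1+2j}$. Let $\chi^{n,j}_r=\varphi_e$ for the $r$-th such $e$ enumerated. If $e(X)$ is among them for $n=s(X)$, then $C(X)\le s(X)-j+c$ by Lemma 2. Since $s$ is a size function, this bounds $j$ and proves the claim.

Split $\mathcal C$ into finitely many parts on which two quantities are constant:

- the position $r$ of $\min_\psi(X)$ in the enumeration of $Q(s(X),e(X))$;
- the residue $a$ of $s(X)$ modulo $2d+1$.

Fix one part. For $n\equiv a \pmod{2d+1}$, let $J_n=\{q\mid|\ell(q)-n|\le d\}$. These intervals are disjoint and increase with $n$. On a given presentation, the learner runs $H$ for all such $n$ in parallel. If $H$, given $n$, outputs $e$, and the $r$-th element of $Q(n,e)$ appears and lies in $J_n$, the learner calls this element $q_n$. Thus $q_{s(X)}=\min_\psi(X)$.

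The learner also runs the machine that finds $s(X)$, and acts as follows.

- For $Fin$, it outputs $q_{s(X)}$.
- For $Inc$ and $Dec$, it outputs $q_n$ whenever $n$ is the current guess for $s(X)$ and $q_n$ has been found. Otherwise it repeats its previous output, initially "?". The order of the $J_n$ makes these outputs monotone.
- For $All$, it erases the programs outside all $J_n$. It erases all of $J_n$ once $n$ is erased, and it erases $J_n\setminus\{q_n\}$ once $q_n$ is found.

In each case the learner $Lt$-finds $\min_\psi(X)$. ∎

**Theorem 3.** *Let $Lt\in\{Fin,All\}$, and let $\psi$ be a Kolmogorov numbering. Then $\mathcal C\in TMinLt_\psi$ iff $\mathcal C$ is a finite union of classes having a revealing $Lt$-computable size function.*

**Proof.** *Necessity.* On a class from $MinLt_\psi$, take $s(X)=\ell(\min_\psi(X))$. The case $Fin$ is immediate. In the case $All$, erase $n$ when the learner has erased all of $B_n$. This $All$-finds $s(X)$. Given $n=s(X)$, wait until only one program of $B_n$ is left, and output its translation into $\varphi$. So $s$ is revealing.

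*Sufficiency.* This is Theorem 2. ∎

## 4. Function learning

In this section all objects are recursive functions.

### 4.1. Learning in the limit

We use a standard way of following the branches of an enumerable tree (for related arguments, cf. [1, 3]). A *tree* is a prefix-closed set of finite sequences. Its *width* is the largest size of a set of pairwise incomparable nodes.

Let $T$ be an r.e. tree of finite width, enumerated with parents before children. We give each node an *owner*. The first child of a node to be enumerated inherits the owner of that node. The root and all other children receive new owners. Each owner computes the union of the nodes it owns.

**Lemma 3.** *The number of owners is at most the width of $T$. The total functions computed by owners are exactly the infinite paths of $T$, and each of them is computed by exactly one owner.*

**Proof.** At every moment, the number of owners equals the number of leaves of the finite tree enumerated so far. The nodes of one owner form a segment of a path. Hence along an infinite path the owner changes only finitely often. An owner computes a total function $f$ iff it owns almost all $f[m]$. ∎

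**Lemma 4.** *For every Kolmogorov numbering $\psi$ and every $d$, there is a $k$ such that no $f\in\mathcal R$ has more than $k$ $\psi$-programs of length at most $C(f)+d$.*

**Proof.** Consider the sequences extended by $\psi_q$ for at least $2^{d+1+2j}$ programs $q$ with $\ell(q)\le n+d$. They form a tree of width less than $2^{n-2j}$, which is r.e. uniformly in $n$ and $j\ge 1$. By Lemmas 3 and 2, every infinite path $f$ of this tree has $C(f)\le n-j+c$. For $n=C(f)$ this forces $j\le c$. ∎

**Theorem 4.** *Let $\psi$ be a Kolmogorov numbering. Then $\mathcal C\in TMinEx_\psi$ iff $\mathcal C$ is a finite union of classes having an $Ex$-computable size function.*

**Proof.** *Necessity.* Replace each guess by its length.

*Sufficiency.* Let $s$ be an $Ex$-computable size function for $\mathcal C$. Choose $d$ with $\ell(\min_\psi(f))\le s(f)+d$ on $\mathcal C$. By Lemma 4, there is a $k$ such that each $f\in\mathcal C$ has at most $k$ programs of length at most $s(f)+d$. For $f\in\mathcal C$, the finite sets

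$$Q_m=\{q\mid\ell(q)\le s(f)+d,\ \psi_q\text{ extends }f[m]\}$$

decrease with $m$, and their intersection consists of these programs. So there is a least $m_0$ with $|Q_{m_0}|\le k$, and $\min_\psi(f)\in Q_{m_0}$.

For $1\le r\le k$, the $r$-th learner works on $f[x]$ as follows. It approximates $Q_0,\dots,Q_x$, using the current guess for $s(f)$ and $x$ steps of each computation. It takes the first approximation with at most $k$ elements and outputs its $r$-th smallest element. If this is impossible, it outputs "?".

For large $x$, the approximations of $Q_0,\dots,Q_{m_0}$ are exact. Hence one of the learners converges to $\min_\psi(f)$. ∎

### 4.2. A hardest Kolmogorov numbering

Let $T_n$ be the tree of sequences extended by some $\varphi_i$ with $\ell(i)\le n$. Its width is less than $2^{n+1}$, and its infinite paths are the $f\in\mathcal R$ with $C(f)\le n$. If the owners for $T_n$ are taken from $B_{n+3}$, for all $n$, we obtain a numbering $\beta$ with the following property:

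$$
f\in\mathcal R\text{ has exactly one $\beta$-program of each length}\ \ge C(f)+3,\text{ and no shorter one.}\tag{2}
$$

In particular, $\beta$ is economical on $\mathcal R$. We are still free to choose which unused program becomes a new owner.

**Theorem 5.** *There is a Kolmogorov numbering $\theta$ with the following properties.*

(1) *For $Lt\in\{Inc,Dec\}$, $\mathcal C\in TMinLt_\theta$ iff $\mathcal C$ is a finite union of classes having a revealing $Lt$-computable size function.*

(2) *$TMinSuper_\theta=TMinAll_\theta$.*

(3) *$TMinLt_\theta\subseteq TMinLt_\psi$ for all six types and all Kolmogorov numberings $\psi$.*

**Proof.** For $e\le n$, divide $B_{n+3}$ into $2^{e+2}$ intervals of equal size, the *$e$-windows*. Call $\sigma$ *$(e,n)$-critical* iff $M_e$, having read $\sigma$, has erased all programs of $B_{n+3}$ but one, and no proper prefix of $\sigma$ has this property. The remaining program is the *survivor* of $\sigma$.

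We assign the owners for $T_n$ subject to two additional rules.

(a) For each $e\le n$, a new owner of a node $\sigma$ is chosen outside the $e$-window containing $M_e(\sigma)$, if there is such a window.

(b) For each $e<n$, whenever an $(e,n)$-critical sequence is enumerated into $T_{n-e-1}$, its survivor is *stopped*. A stopped program receives no further nodes. A child that would have inherited it receives a new owner instead.

We check that a new owner is always available. For fixed $e$, the critical sequences are pairwise incomparable, so fewer than $2^{n-e}$ of them lie in $T_{n-e-1}$. Thus fewer than $2^{n+1}$ programs are stopped. Each stop costs at most one program: a replacement if the stopped program was an owner, and otherwise the stopped program itself. Hence fewer than $2^{n+2}$ programs are ever used or stopped. Rule (a) excludes at most $\sum_{e\le n}2^{n+1-e}<2^{n+2}$ more. Since $|B_{n+3}|=2^{n+3}$, some program remains.

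Let $\beta$ be the resulting numbering. Each $T_n$ still has finitely many owners, each owning a segment of a path, so property (2) holds. Stopped programs are not total. Put $\theta=\beta^+$. By Lemma 1 we may argue with $\beta$.

*Claim A. If $Lt\in\{Inc,Dec\}$ and $M_e$ $MinLt_\beta$-learns $\mathcal C$, then $\mathcal C$ is a finite union of classes on which $C$ is revealing and $Lt$-computable.*

Since $C(f)=\ell(\min_\beta(f))-3$, the function $C$ is $Lt$-computable on $\mathcal C$. The finitely many $f$ with $C(f)<e$ can be treated as singletons. Split the rest into $2^{e+2}$ parts, according to the rank of the $e$-window containing $\min_\beta(f)$.

On one part, $n=C(f)$ determines this window $W$. Given $n$ and $f$, find the least $m$ with $M_e(f[m])\in W$, and wait until $f[m]$ has an owner in $T_n$. We show that this owner is $p=\min_\beta(f)$.

The guesses of $M_e$ converge monotonically to $p\in W$. Hence $M_e(f[m'])\in W$ for all $m'\ge m$. The program $p$ was chosen as a new owner at some node $f[m_0]$, and it owns all later nodes of $f$. By rule (a), $M_e(f[m_0])\notin W$. So $m_0<m$, and $p$ owns $f[m]$. Translating $p$ into $\varphi$ shows that $C$ is revealing.

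*Claim B. If $M_e$ $MinSuper_\beta$-learns $\mathcal C$, then $\mathcal C$ is a finite union of classes on which $C$ is revealing and $All$-computable.*

For $f\in\mathcal C$, let $S(f)$ be the set of all $n$ such that $M_e$ does not erase all of $B_{n+3}$ on $f$. Its least element is $C(f)$. By property (2), for every $n$ some prefix of $f$ is $(e,n)$-critical.

If $n>C(f)+e$, this prefix lies in $T_{n-e-1}$. Its survivor is then stopped, hence incorrect, hence erased. Therefore

$$C(f)\in S(f)\subseteq\{C(f),\dots,C(f)+e\}.$$

Split $\mathcal C$ according to $C(f)$ modulo $e+1$. On one part, erase every $n$ with a different residue and every $n$ for which $M_e$ erases all of $B_{n+3}$. This $All$-finds $C(f)$. For $n=C(f)$, the survivor of the critical prefix is $\min_\beta(f)$, so $C$ is revealing.

Assertion (1) follows from Claim A and Theorem 2. Assertion (2) follows from Claim B, Theorem 2 and $MinAll_\theta\subseteq MinSuper_\theta$. Assertion (3) follows from the first two assertions together with Theorems 2, 3 and 4. ∎

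### 4.3. Types that are not invariant

**Theorem 6.** *For each $Lt\in\{Inc,Dec,Super\}$, there is a Kolmogorov numbering $\psi$ with $TMinLt_\psi\ne TMinLt_\theta$.*

**Proof.** We start with $Inc$ and $Dec$. Lowering the first value of a function by one is effective. So there is a $c$ such that $C((n-1)\diamond g)\le C(n\diamond g)+c$ for all $n\ge1$ and $g\in\mathcal R$. Let

$$\mathcal S=\{f\in\mathcal R\mid 0\le f(0)-C(f)\le c\}.$$

*Claim A. $\mathcal S\in TMinInc_\psi$ and $\mathcal S\in TMinDec_\eta$ for suitable Kolmogorov numberings $\psi$ and $\eta$.*

Construct $\beta$ without rules (a) and (b), always taking the least unused program of $B_{n+3}$ as a new owner. Then the owners along any path are non-decreasing.

Split $\mathcal S$ according to $f(0)-C(f)$. On one part, the learner obtains $n=C(f)$ from $f(0)$. It guesses the owner of the longest prefix of its input enumerated so far into $T_n$. This $Inc$-finds $\min_\beta(f)$. For $Dec$, take the greatest unused program instead. Lemma 1 gives the claim.

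*Claim B. $\mathcal S$ is not a finite union of classes having a revealing size function.*

Suppose it is. For each of the size functions $s$, the difference $s(f)-f(0)$ is bounded. Hence there are machines $H_1,\dots,H_k$, each outputting at most one number, such that on every $f\in\mathcal S$ one of them outputs a $\varphi$-program of $f$.

Fix $N$, and consider the $k(N+1)$ pairs $(r,n)$ with $1\le r\le k$ and $n\le N$. For a finite sequence $\sigma$, count the pairs for which $H_r$ has produced a number after reading $n\diamond\sigma$. Let $j$ be the maximum of this count, and let $\sigma$ be the first sequence attaining it.

By maximality, the output of $H_r$ on $n\diamond\sigma\diamond y\diamond0^\infty$ does not depend on $y$. So each pair is correct for at most one $y$. Choose $y\le k(N+1)$ for which no pair is correct, and put $g=\sigma\diamond y\diamond0^\infty$. Then $n\diamond g\notin\mathcal S$ for all $n\le N$.

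The function $N\diamond g$ is computable from $(N,j,y)$. Thus $C(N\diamond g)=O(\log N)$, which is at most $N$ for large $N$. Let $n\le N$ be least with $C(n\diamond g)\le n$. Either $n=0$, or

$$n-1<C((n-1)\diamond g)\le C(n\diamond g)+c.$$

In both cases $n\diamond g\in\mathcal S$, a contradiction.

By Theorem 5(1), Claims A and B settle $Inc$ and $Dec$. For $Super$ we prove the following.

*Claim C. There are a total numbering $\tau$ and a class $\mathcal C$ on which $\tau$ is economical such that $\mathcal C\notin TMinAll_\tau$.*

Identify $B_m$ with the binary words of length $m$. Effectively partition the lengths into intervals, one for each non-empty finite team of machines. A team of size $k$ receives an interval of the form $\{n,\dots,n+2k\}$. Fix such a team, and consider only words with lengths in its interval.

We define sequences $\sigma_w$ for some words $w$, and put $f_w=\sigma_w\diamond0^\infty$. If $|w|=n$, then $\sigma_w$ has one entry, the program number $w$. If $\sigma_w$ is defined, call a team member *dead at $w$* iff on $\sigma_w$ it has erased $w$ and all extensions of $w$.

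Suppose $\sigma_w$ is defined and $|w|<n+2k$. Then $w$ *splits* at the first $x$, if any, for which one of the following holds.

(i) Within $x$ steps, some $\varphi_i$ with $\ell(i)\le|w|-2$ is seen to extend $\sigma_w$.

(ii) On $\sigma_w\diamond0^x$, some member not dead at $w$ has erased all proper extensions of $w$.

In this case put $\sigma_{wb}=\sigma_w\diamond0^x\diamond(b+1)$ for $b=0,1$.

Let $\tau_v=f_w$, where $w$ is the longest prefix of $v$ with $\sigma_w$ defined. To compute $\tau_v$, follow $v$ and output zeros while waiting for the next split. So $\tau$ is a total numbering. The functions $f_w$ are distinct, and $\min_\tau(f_w)=w$. Let $\mathcal C$ consist of all $f_w$, over all teams, with $C(f_w)\ge|w|-1$. Then $\tau$ is economical on $\mathcal C$.

Return to the fixed team. For each $m$, the sequences $\sigma_w$ with $|w|=m$ are pairwise incomparable. So fewer than half of the words of length $m$ ever satisfy (i). By averaging, some $v$ of length $n+2k$ has fewer than $k$ such words among its $2k$ proper prefixes.

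A split by (ii) makes a further member dead at all descendants. So at most $k$ prefixes of $v$ split by (ii). Consequently, some proper prefix $w$ of $v$ has $\sigma_w$ defined and never splits.

Since (i) fails, $f_w\in\mathcal C$. On $f_w$, the members dead at $w$ erase $w$. Since (ii) fails, every other member leaves a proper extension of $w$ unerased. Hence no member $MinAll_\tau$-learns $f_w$, and Claim C follows.

As $\tau$ is total, erasing the programs that contradict the data shows $\mathcal C\in MinSuper_\tau$. By Lemma 1, $\mathcal C\in MinSuper_{\tau^+}$. By Lemma 1 and Theorems 3 and 5, $\mathcal C\notin TMinAll_{\tau^+}=TMinAll_\theta=TMinSuper_\theta$. ∎

### 4.4. Absolute learning

We now return to single machines. Let $AMinLt$ be the intersection of the collections $MinLt_\psi$ over all Kolmogorov numberings $\psi$. The next result passes from teams to $AMinLt$ by successive thinning, as in the construction of a cohesive set.

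**Theorem 7.** *Let $\mathcal C\in TMinLt_\psi$ for every Kolmogorov numbering $\psi$. Let $\mathcal E_0,\mathcal E_1,\dots$ be classes that cover $\mathcal C$, although no finite number of them do. Then $\mathcal C$ has an infinite subclass $\mathcal D\in AMinLt$ that meets each $\mathcal E_i$ in a finite set.*

**Proof.** Let $\psi^0,\psi^1,\dots$ be all Kolmogorov numberings; the list need not be effective. Call a class *large* iff it is not covered by finitely many $\mathcal E_i$. If a large class is a finite union, one of the parts is large. So there are large classes $\mathcal C\supseteq\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$ with $\mathcal C_i\in MinLt_{\psi^i}$. Choose distinct functions $f_i\in\mathcal C_i\setminus(\mathcal E_0\cup\dots\cup\mathcal E_i)$.

The set of all $f_i$ has an infinite subset $\mathcal D$ in which each member is singled out by one of its initial segments. Indeed, if the set has no accumulation point in $\mathbb N^{\mathbb N}$, take all of it. Otherwise take a convergent sequence of distinct members that omits its limit.

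For each $i$, both $\mathcal D\cap\mathcal E_i$ and $\mathcal D\setminus\mathcal C_i$ are finite. A learner for $\mathcal D$ in $\psi^i$ first reads enough data to recognize the finitely many exceptions, which it handles by a table. On all other inputs it simulates the learner for $\mathcal C_i$. ∎

The following corollary extends Jain's theorem [8]. It also strengthens [9, Theorem 39] from some Kolmogorov numbering to all of them.

**Corollary 8.**

(1) *For $Lt\in\{Fin,All,Ex\}$ and every Kolmogorov numbering $\psi$, each infinite class in $MinLt_\psi$ has an infinite subclass in $AMinLt$.*

(2) *Each infinite recursively enumerable class of recursive functions has an infinite subclass in $AMinAll$.*

**Proof.** For (1), apply Theorems 3 and 4, and then Theorem 7 with singletons as the $\mathcal E_i$.

For (2), let $\tau$ be a total one-one numbering of the class (cf. [9, Section 2]). The subclass $\{\tau_p\mid C(\tau_p)\ge\ell(p)\}$ is infinite by counting, and $\tau$ is economical on it. Erasing the programs that contradict the data $MinAll_\tau$-learns it. Now apply Lemma 1 and (1). ∎

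We can now answer the question raised after Theorem 37 of [9].

**Theorem 9.** *$AMinSuper=AMinAll$. For every pair $(Lt,Lt')\neq(Super,All)$ such that $MinLt_\psi\subseteq MinLt'_\psi$ does not follow from the inclusions (1), there is one class that lies in $MinLt_\psi\setminus MinLt'_\psi$ for all Kolmogorov numberings $\psi$.*

**Proof.** Let $\mathcal C\in AMinSuper$, let $\psi$ be a Kolmogorov numbering, and let $M$ $MinEx_\psi$-learn $\mathcal C$. We use a device from the study of nearly minimal programs (cf. [2, 4]). Put $\tau_p(x)=\psi_p(x)$ if, for some $m>x$, the segment $\psi_p[m]$ is defined and $M(\psi_p[m])=p$. Otherwise $\tau_p(x)$ is undefined.

The only $\tau$-program of $f\in\mathcal C$ is $\min_\psi(f)$. So $\tau$ is economical on $\mathcal C$. Since $\mathcal C\in MinSuper_{\tau^+}$, some machine $MinSuper_\tau$-learns $\mathcal C$. On $f\in\mathcal C$ this machine erases exactly the numbers other than $\min_\psi(f)$. Hence $\mathcal C\in MinAll_\psi$, and the equality follows.

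By the inclusions (1), it remains to treat $(Dec,Inc)$, $(Inc,Super)$ and $(All,Dec)$. For the first two pairs we use Theorem 7. The $\mathcal E_i$ list, for each machine and each Kolmogorov numbering $\psi$, the class of functions that this machine $MinLt'_\psi$-learns. By Theorem 2, it suffices to find a class that has a revealing $Lt$-computable size function and is not covered by finitely many $\mathcal E_i$.

*Case 1: $(Dec,Inc)$.* Take the class of constant functions. The map $s(\bar y)=\min\{\ell(i)\mid\varphi_i(0)=y\}$ is a revealing $Dec$-computable size function.

Suppose $k$ of the $\mathcal E_i$ cover the class. Let $a_r(y)\le\infty$ be the supremum of the lengths of the guesses of the $r$-th learner on $\bar y$. The relation $a_r(y)\ge n$ is r.e. There is a $d$ such that for each $y$ some $r$ is *accurate*, meaning $|a_r(y)-C(\bar y)|\le d$.

Choose $J\subseteq\{1,\dots,k\}$ maximal with the following property: for every $n$ there is a $y\ge n$ with $a_r(y)\ge n$ for all $r\in J$. (The empty set has this property.) Let $y_n$ be the first such $y$ found. Then $C(\bar y_n)=O(\log n)$, and $C(\bar y_n)\to\infty$.

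For large $n$, no $r\in J$ is accurate for $y_n$. So some $r\notin J$ is accurate for infinitely many $n$, and along these $a_r(y_n)\to\infty$. This contradicts the maximality of $J$.

*Case 2: $(Inc,Super)$.* We adapt the square-root argument of [9, Theorem 33]. For each $k$, let $n=2^{k+2}$ and $U=\{q\mid q<2^{3n/2}\}$. Call a machine *narrow* on $\sigma$ iff, having read $\sigma$, it has left at most $2^{3n/4}$ elements of $U$ unerased.

Let $\sigma_0$ be empty. In stage $j$, put

$$f_{j,y}=\sigma_j\diamond0^y\diamond(n+j)\diamond0^\infty\qquad(y<2^{n+j}).$$

Search for a prefix of some $f_{j,y}$ that contains the value $n+j$ and on which more than $j$ of $M_0,\dots,M_{k-1}$ are narrow. If one is found, call it $\sigma_{j+1}$ and go to stage $j+1$. The last stage has $j\le k$.

Assigning $B_{n+j}$ to the functions $f_{j,y}$, for all $k$ and $j$, defines a numbering. So $C(f_{j,y})\le n+j+O(1)$. Let $\mathcal C$ consist of all $f_{j,y}$, for all $k$, with $C(f_{j,y})\ge n+j-1$. The largest value of $f$ is an $Inc$-computable size function for $\mathcal C$. It is revealing, since only zeros follow this value.

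Fix a machine $M_e$ and a Kolmogorov numbering $\psi$. Let $k>e$ be so large that $\min_\psi(f_{j,y})\in U$ for all $y$, where $j$ is the last stage.

- If $M_e$ is narrow on $\sigma_j$, it learns at most $2^{3n/4}$ of the $f_{j,y}$.
- Otherwise, since at least $j$ machines are narrow on $\sigma_j$ and the search fails, $M_e$ leaves more than $2^{3n/4}$ elements of $U$ unerased on each $f_{j,y}$. For different learned functions these sets are disjoint. Again it learns at most $2^{3n/4}$ of them.

But more than $2^{n-1}$ of the $f_{j,y}$ are in $\mathcal C$. Letting $k$ grow, we see that finitely many $\mathcal E_i$ cannot cover $\mathcal C$.

*Case 3: $(All,Dec)$.* This case is stated without proof in [9]. Let $h_j=0^j\diamond1\diamond0^\infty$. By Lemma 1, applied to $\tau_j=h_j$, and by Corollary 8, there is an infinite class $\mathcal D\subseteq\{h_j\mid C(h_j)\ge\ell(j)\}$ in $AMinFin$.

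Given $\psi$, choose $c$ such that $\ell(\min_\psi(h_j))\ge\ell(j)-c$ on $\mathcal D$. As long as the input is $0^x$, erase the programs of length less than $\ell(x)-c$ other than $\min_\psi(\bar0)$. Once a 1 appears, wait for the guess of the finite learner and erase everything else. Thus $\mathcal D\cup\{\bar0\}\in MinAll_\psi$.

A $MinDec_\psi$-learner for $\bar0$ makes its first guess on some $0^x$. This guess bounds its limit on all $h_j$ with $j\ge x$, so it learns only finitely many of them. Hence $\mathcal D\cup\{\bar0\}\notin MinDec_\psi$. ∎

## 5. Language learning

Two computations of functions that have once disagreed can never agree again. Two enumerations of sets can. We show that this destroys Lemma 4, and with it the invariance of $MinEx$.

### 5.1. Cats and ants

We use the following finite form of the game discussed in [12]. There are finitely many *ants*, which we move, and finitely many *cats*, which an opponent moves. Each has a *position*, a finite subset of $\mathbb N$ that can only grow. An ant *carries* the numbers in its position.

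Fix $t\ge1$. To call a *meeting*, we choose $t$ ants and a number $z$ carried by no ant, the *label*. We move the chosen ants to the union of their positions and $\{z\}$. We then wait until some cat occupies exactly this set. One such cat is said to *answer* the meeting, and only then do we call the next one. Since positions only grow, we have:

$(*)$ *If a cat answers a meeting with label $z$ and later answers another meeting, then some ant attending the later meeting carries $z$.*

One cat for each ant is clearly enough to answer all meetings. The next theorem says that, however large $t$ is, the cats cannot in general save more than half of this.

**Theorem 10.** *Let $N_t=(2t^216^t)^{t4^t}$. With $N\ge N_t$ ants and fewer than $N/2$ cats, we can force a meeting that is never answered. The strategy is computable from $t$ and $N$.*

**Proof.** A *$(\rho,N)$-strategy* is one that can be started in any situation on any set $Y$ of at least $N$ ants, and that has two properties:

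- it calls finitely many meetings, all among ants of $Y$;
- if these are all answered, then at least $\rho|Y|$ different cats have answered them.

Doing nothing is a $(0,1)$-strategy. Put $\gamma=1/(2t4^t)$.

*Claim. If $\rho\le1/2$, then a $(\rho,N)$-strategy $S$ yields, effectively, a $(\rho+\gamma,\,2t^216^tN)$-strategy.*

Applying the claim $t4^t$ times gives a $(1/2,N_t)$-strategy, which proves the theorem. In the proof of the claim, the rounds resemble the adversary for online matching in [10], with a whole run of $S$ in place of a batch of requests.

Let $g=4^tN$. The new strategy works in phases and *retires* ants as it proceeds. Retired ants attend no further meeting of this run. A phase is started whenever at least $tg$ ants of $Y$ are not retired.

*Begin phase.*

1. Form $g$ disjoint groups of $t$ unretired ants, and call one meeting for each group. By $(*)$, these meetings are answered by $g$ different cats. A group is *intact* as long as its cat has answered no later meeting.
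2. Perform rounds $j=1,\dots,t$. Let $m_j$ and $m_{j+1}$ be the numbers of intact groups before and after round $j$. In round $j$, take one unretired ant from each intact group, run $S$ on these $m_j$ ants, and then retire them all. If $m_{j+1}<m_j/4$, end the phase at once.

*End phase.*

Whenever round $j$ is reached, $m_j\ge4^{1-j}g\ge4N$, and each intact group has lost only $j-1$ ants. So the round can be carried out.

Assume that all meetings are answered. Call a cat *lost* iff it has answered a meeting of this run whose label is carried only by retired ants. Such a label never reaches an unretired ant. By $(*)$, a lost cat answers no further meeting of the run.

The labels created in round $j$ are carried only by the $m_j$ ants of that round. So the cats answering in round $j$ were not lost before it and are lost after it. There are at least $\rho m_j$ of them. We show that each phase loses at least $N$ cats beyond these guaranteed amounts.

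*Case 1: $m_{j+1}<m_j/4$ for some $j$.* Then more than $3m_j/4$ of the cats of the groups have answered in round $j$. Moreover,

$$3m_j/4\ge\rho m_j+m_j/4\ge\rho m_j+N.$$

*Case 2: otherwise.* Then at least $4^{-t}g=N$ groups are intact after round $t$. All their ants are retired. Their labels have spread only to ants taking part in the rounds, and those are retired as well. So the cats of these groups are now lost. They answered in step 1, so they were not lost before the phase. They answered in no round, so they have not been counted yet.

A phase retires $x=\sum_jm_j\le tg$ ants, where the sum runs over the rounds performed. Since $N=2\gamma tg$, it loses at least $\rho x+N\ge(\rho+2\gamma)x$ new cats.

When no further phase can start, fewer than $tg$ ants are unretired. If $|Y|\ge2t^216^tN=tg/\gamma$, then at least $(1-\gamma)|Y|$ ants are retired. As $\rho+2\gamma\le1$, the number of lost cats is at least

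$$(\rho+2\gamma)(1-\gamma)|Y|\ge(\rho+\gamma)|Y|.$$

Each of them has answered a meeting of this run. This proves the claim. ∎

In the weighted game, the ants have total mass 1, and a cat is required wherever mass at least $\varepsilon$ comes to rest. Take the largest $t$ with $N_t\le1/\varepsilon$, and use $\lfloor t/\varepsilon\rfloor$ ants of equal mass. Since $\log\log N_t=O(t)$, Theorem 10 shows that $\Omega(\varepsilon^{-1}\log\log\varepsilon^{-1})$ cats are necessary.

### 5.2. Learning from text

**Theorem 11.**

(1) *There is a Kolmogorov numbering in which, for all large $n$, some finite set has $\Omega(\log n)$ grammars of length $n$ and no shorter grammar.*

(2) *There are Kolmogorov numberings $\psi,\eta$ and an infinite class of languages $\mathcal L\in MinEx_\psi$ such that no infinite subclass of $\mathcal L$ is in $MinEx_\eta$.*

**Proof.** For each $n$ with $2^n\ge N_1$, let $t(n)$ be the largest $t$ with $N_t\le2^n$. Then $t(n)=\Omega(\log n)$. We play one game for each such $n$, with $t=t(n)$.

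- The ants are the programs in $B_n$. They start at the empty set.
- The labels are even numbers of the form $2\langle n,i\rangle$.
- The cats are the $\varphi$-programs of length at most $n-2$. The position of a cat at step $x$ is the set of even numbers enumerated into its domain within $x$ steps.

There are fewer than $2^{n-1}$ cats. We follow the strategy of Theorem 10, so the games are uniformly computable and each has a last, unanswered meeting. Let $D_n$ be the position of this meeting and $A_n$ its set of $t(n)$ ants. Let $E$ be the set of odd numbers, and put $L_n=D_n\cup E$ and $\mathcal L=\{L_n\mid 2^n\ge N_1\}$.

A cat enumerating $D_n$ or $L_n$ would eventually answer the last meeting. Hence

$$C(D_n)\ge n-1\quad\text{and}\quad C(L_n)\ge n-1.\tag{3}$$

Among the ants of all games, only those in $A_n$ ever carry the last label of game $n$.

For (1), consider the numbering in which each ant enumerates the numbers it carries. The grammars of $D_n$ are exactly the members of $A_n$. By (3), the numbering is economical on the sets $D_n$. Now apply Lemma 1, noting that $\ell(2p+1)=\ell(p)+1$.

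For (2), we define two numberings $\tau$ and $\tau'$. In both, the even numbers enumerated by an ant are those it carries. So in both, all grammars of $L_n$ lie in $A_n$.

In $\tau$, each ant also enumerates all of $E$. Then $\min_\tau(L_n)=\min A_n$, and $\tau$ is economical on $\mathcal L$ by (3). A learner reads $n$ from the first even number in the text. It then simulates game $n$ and always guesses the least ant of the most recent meeting. Thus $\mathcal L\in MinEx_\tau$, and we take $\psi=\tau^+$.

In $\tau'$, the odd numbers are enumerated as follows. At step $x$ of game $n$, let $D$ be the position of the most recent meeting. Feed the first $x$ elements of $D\cup E$, in increasing order, to each $M_e$ with $e<t(n)-1$. Every ant of the game that is not the resulting guess of one of these machines enumerates the odd numbers below $x$.

At each step, at least one of the $t(n)$ ants in $A_n$ is not guessed. So one of them enumerates all of $E$, and hence $L_n$. By (3), $\tau'$ is economical on $\mathcal L$.

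For all large $x$ we have $D=D_n$. Suppose that $e<t(n)-1$ and that $M_e$ converges to some $p\in A_n$ on the increasing text for $L_n$. Then $p$ enumerates only finitely many odd numbers, so it is not a grammar of $L_n$. Therefore $M_e$ does not $MinEx_{\tau'}$-learn $L_n$.

Since $t(n)\to\infty$, each machine learns only finitely many members of $\mathcal L$. By Lemma 1, $\eta=(\tau')^+$ is as required. ∎

Schnorr [11] proved that any two Kolmogorov numberings are isomorphic by a recursive permutation that is linearly bounded in both directions. By Theorem 11(1), the analogue of Lemma 4 for languages therefore fails in *every* Kolmogorov numbering.

**Proof of Theorem 1.** Assertion (1) follows from Theorems 3, 4 and 6. For languages, Theorem 3 gives the invariance of $MinFin$ and $MinAll$, and Theorem 11(2) shows that $MinEx$ is not invariant.

It remains to transfer Theorem 6 to languages. For a partial function $\chi$, let $G(\chi)=\{\langle x,y\rangle\mid\chi(x)=y\}$. Given a Kolmogorov numbering $\psi$, let $\tilde\psi_p$ have domain $G(\psi_p)$. For $f\in\mathcal R$, the $\tilde\psi$-grammars of $G(f)$ are exactly the $\psi$-programs of $f$.

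A grammar of $G(f)$ effectively yields a program of $f$, so $C(f)\le C(G(f))+O(1)$. Hence $\tilde\psi$ is economical on the graphs of recursive functions. The presentation of $f$ effectively yields a text for $G(f)$, and every such text yields the presentation of $f$ with some delay. By Lemma 1, for each type,

$$\mathcal C\in TMinLt_\psi\iff\{G(f)\mid f\in\mathcal C\}\in TMinLt_{\tilde\psi^+}.$$

So the three types of Theorem 6 are not invariant for languages either. ∎

## 6. Conclusions

Once finite teams are admitted, learning minimal programs of functions in the limit is a property of the class alone. By Theorem 4, all of its difficulty lies in estimating program size. Among the erasing types, only the most demanding one, $MinAll$, is equally robust. The additional power that teams gain from keeping several correct programs depends on the programming system and vanishes in $\theta$.

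Jain et al. [9] conjectured that $MinAll_\psi\neq MinSuper_\psi$ for each individual Kolmogorov numbering $\psi$. We have not addressed that statement. Theorem 9 shows, however, that its witnesses must vary with $\psi$. Theorem 5 shows that in $\theta$ each witness is a finite union of $MinAll$ classes.

For languages, the situation in the limit is the opposite of that for functions. A change of Kolmogorov numbering can leave no infinite part of a learnable class learnable (Theorem 11), whereas for functions some infinite part survives all changes at once (Corollary 8). We have not characterized the classes of languages that are in $TMinEx_\psi$ for every Kolmogorov numbering $\psi$. Nor have we determined whether the bound $\Omega(\log n)$ in Theorem 11 is optimal.
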